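\documentclass[journal]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{enumitem}
\newtheorem{proposition}{Proposition}[section]

\title{A Short Proof of the Domination Formulation for State Estimation Protection Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the placement of protected bus injections and phasor measurement units in a power network. The main theorem of [Sou 2018] states that, in the absence of line power flow measurements, the graph connectivity condition for perfect protection can be replaced by a domination condition. A short proof of this theorem is given. One direction is a comparison of distances. The other rests on the fact that a function cannot enlarge a finite set. The tree traversal, cycle merging and six auxiliary claims of the original proof are not needed, and no outside theorem is used. The underlying equivalence between connectivity and generic rank is also proved directly, so that the correctness of the domination integer program is derived from the measurement model alone.
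\end{abstract}

\begin{IEEEkeywords}
State estimation, protection placement, topological observability, domination, phasor measurement units.
\end{IEEEkeywords}

\section{Introduction}
A power system state estimator can be misled by corrupted measurements that are consistent with some false state \cite{LRN09}. Such attacks are impossible when the protected measurements alone determine the state. Hence the choice of measurements to protect (e.g., \cite{DS10}) leads to an observability question, for which two combinatorial criteria are in use. The criterion of Krumpholz, Clements and Davis \cite{KCD80} assigns each injection to a \emph{line} and asks that a certain graph be connected. The integer program of Aminifar et al.\ \cite{Aminifar10} assigns each injection to a \emph{bus} and asks only that every bus be covered, either by an injection or by a phasor measurement unit (PMU). The main theorem of Sou \cite[Proposition~4.1]{Sou18} is that the two criteria agree when there are no line power flow measurements. The proof there builds one assignment by a reverse level order traversal of a spanning tree. It builds the other by tracing chains of preimages, collecting the cycles that arise, and attaching these cycles one at a time. Three claims are then verified for each procedure.

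In this paper both assignments are defined outright. The simplifying observation is that the cycles never have to be found. A one-line count shows that every bus which the bus assignment does not reach from the PMUs carries a protected injection of its own. Each such bus can therefore disregard the given assignment and take a line leading toward the PMUs.

Several earlier results are close. Zhao, Goldsmith and Poor \cite[Theorem~1]{ZGP16} show that a proper submatrix of the Laplacian of a connected graph with generic weights has full rank whenever it has full structural rank. The domination condition is a structural rank condition, so their theorem and the criterion of \cite{KCD80} together give another route to Sou's theorem. That route passes through two generic rank theorems, whereas the proof here uses no linear algebra. The idea of following a matching between nodes and their closed neighborhoods to obtain paths is classical. It underlies the linkage lemma of Ingleton and Piff \cite{IP73}, and it is used in reverse in \cite{Sou18}. The contribution of this paper is the short argument, and the statements remain those of \cite{KCD80,Sou18}.\footnote{Numbering and comparisons refer to the arXiv version of \cite{Sou18}. Its later journal version and the appendix proof in \cite{ZGP16} were not consulted.}

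{\bf Outline:} Section~\ref{sec:problem} sets up the model and, for completeness, proves the connectivity criterion. Section~\ref{sec:domination} proves the main theorem and deduces the correctness of the integer program. The proof of the main theorem needs only the definitions in Section~\ref{sec:problem}. Section~\ref{sec:example} illustrates the construction.

\section{Problem statement} \label{sec:problem}
Let $G=(V,E)$ be a finite undirected graph with buses as nodes and lines as edges. Three sets describe what is protected: the injections at $I \subseteq V$, the power flows on $L \subseteq E$, and the phasors at $P \subseteq V$. Let $A$ be a signed incidence matrix of $G$, with columns $a_e$ for $e \in E$, and let $u_v$ be the unit vector of node $v$. For a diagonal matrix $D$ of line weights $d_e$, the protected DC measurement matrix $H_p(D)$ has the rows
\begin{equation} \label{eqn:rows}
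\begin{array}{ll}
\sum_{e \ni i} A_{ie} d_e a_e^T, & i \in I \quad \text{(injections)}, \vspace{1mm} \\
d_e a_e^T, & e \in L \quad \text{(flows)}, \vspace{1mm} \\
u_v^T, & v \in P \quad \text{(phasors)}.
\end{array}
\end{equation}
Thus the injection row of $i$ maps a state $\theta \in \mathbb{R}^V$ to $\sum_{j : \{i,j\} \in E} d_{\{i,j\}} (\theta_i - \theta_j)$. As in \cite{Sou18}, the perfect protection requirement is
\begin{equation} \label{eqn:rank}
\operatorname{rank} H_p(D) = |V| \quad \text{for almost all diagonal $D$}.
\end{equation}

A \emph{line assignment} is a function $g : I \to E$ with $i \in g(i)$ for all $i \in I$. A set $F \subseteq E$ is called \emph{grounding} if every node is joined to $P$ by a path, possibly of length zero, with edges in $F$. In the notation of \cite{Sou18}, this says precisely that the graph $(V \cup \{0\}, F \cup E_{P0})$ is connected, where $0$ is an extra node and $E_{P0} = \{\{v,0\} \mid v \in P\}$.

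Throughout, no node of $I$ is isolated in $G$. This is implicit in \cite{Sou18}, since otherwise no line assignment exists at all. Nothing is lost, because the injection row of an isolated node is zero and can be dropped.

The following is \cite[Proposition~2.1]{Sou18}, obtained there by reduction to \cite{KCD80}. The direct proof below uses two standard devices: basis exchange, and specialization of the weights to a forest.

\begin{proposition} \label{thm:rank}
Condition (\ref{eqn:rank}) holds if and only if $L \cup g(I)$ is grounding for some line assignment $g$.
\end{proposition}
\begin{IEEEproof}
Suppose (\ref{eqn:rank}) holds. Fix a $D$ giving full rank and choose a basis among the rows (\ref{eqn:rows}). Treat the injection rows of this basis in turn. The row of $i$ lies outside the span of the other current basis vectors. Hence so does $a_e^T$ for some $e \ni i$. Replace the row by this $a_e^T$, which again gives a basis, and set $g(i) := e$. Assign any incident edge to each remaining node of $I$. Now the vectors $a_e$ for $e \in L \cup g(I)$ and $u_v$ for $v \in P$ span $\mathbb{R}^V$. If a component of $(V, L \cup g(I))$ missed $P$, its indicator vector would be orthogonal to all of them. Therefore $L \cup g(I)$ is grounding.

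Conversely, suppose $L \cup g(I)$ is grounding. A maximal forest $F \subseteq L \cup g(I)$ is then also grounding. Set $d_e = 1$ on $F$ and $d_e = 0$ elsewhere, and let $H_p(D)\theta = 0$. Let $F'$ consist of the edges $\{i,j\} \in F$ with $\theta_i \neq \theta_j$. The flow rows give $F' \cap L = \emptyset$, so $F' \subseteq g(I)$. Suppose $(V,F')$ has a component $T$ with $k \ge 1$ edges. These edges are the images under $g$ of $k$ distinct nodes of $T$, so at most one of the $k+1$ nodes of the tree $T$ is outside $I$. As $T$ has at least two leaves, some leaf $i$ belongs to $I$. But then the injection equation $\sum_{j : \{i,j\} \in F} (\theta_i - \theta_j) = 0$ has exactly one nonzero term, which is impossible. Hence $F' = \emptyset$. Since $F$ is grounding and $\theta$ vanishes on $P$, it follows that $\theta = 0$. Thus some $|V| \times |V|$ minor of $H_p(D)$ is nonzero at this $D$. The minor is a polynomial in the weights, so it is nonzero almost everywhere.
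\end{IEEEproof}

\section{Domination form of the perfect protection problem} \label{sec:domination}
From now on $L = \emptyset$. The next statement is the main theorem. It contains \cite[Proposition~4.1]{Sou18}, where the converse is stated for $G$ connected and $P \neq \emptyset$.

\begin{proposition} \label{thm:main}
For $G=(V,E)$ and $I, P \subseteq V$, define the conditions
\begin{enumerate}[label=(\alph*)]
\item $g(I)$ is grounding for some line assignment $g$;
\item there is a function $h : I \to V$ such that each $h(i)$ equals $i$ or is adjacent to $i$, and $P \cup h(I) = V$.
\end{enumerate}
Then (a) implies (b). If every component of $G$ meets $P$, then (b) implies (a).
\end{proposition}
\begin{IEEEproof}
Suppose (a) holds. Let $h(i)$ be the end of $g(i)$ farther from $P$ in the graph $(V, g(I))$, with ties broken arbitrarily. Since $i \in g(i)$, the node $h(i)$ equals $i$ or is adjacent to $i$. For $v \notin P$, a shortest path from $v$ to $P$ in this graph starts with some edge $g(i)$. Its strictly farther end is $v$, so $h(i) = v$. This gives (b).

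Suppose (b) holds and every component of $G$ meets $P$. Let $R$ be the set of nodes reached from $P$ by zero or more steps $i \mapsto h(i)$ with $i \in I$, and let $S := V \setminus R$. Each $v \in S$ lies outside $P$, so $v = h(i)$ for some $i \in I$. Here $i \in S$, since otherwise $v$ would be in $R$. Hence
\begin{equation} \label{eqn:count}
|S| \le |h(S \cap I)| \le |S \cap I|, \quad \text{and so} \quad S \subseteq I.
\end{equation}
Define a line assignment as follows.
\begin{itemize}
\item For $i \in R \cap I$, let $g(i)$ be an edge containing $i$ and $h(i)$ (any edge at $i$ if $h(i) = i$).
\item For $i \in S$, let $g(i)$ be the first edge of a shortest path in $G$ from $i$ to $P$.
\end{itemize}
By the definition of $R$, the edges of the first kind join every node of $R$ to $P$. The edges of the second kind join every node of $S$ to a node closer to $P$, so following them leads into $R$. This gives (a).
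\end{IEEEproof}

The hypothesis on the components cannot be weakened, because (a) implies it.

The consequence for protection placement is immediate. Let $G$ be connected with at least two buses, and let $N[i]$ consist of $i$ and its neighbors. Binary variables $x_j$ and $z_k$ indicate protection of the injection at $j$ and of the PMU at $k$, at costs $c_j^I$ and $c_k^P$. They are fixed to zero where no such measurement exists. A PMU at $k$ measures the phasors on $N[k]$. Hence $I = \{j \mid x_j = 1\}$, and $P$ is the union of the sets $N[k]$ with $z_k = 1$. The integer program of \cite{Aminifar10}, in the form given in \cite{Sou18}, is
\begin{equation} \label{opt:domination}
\begin{array}{cl}
\underset{x,z,w \text{ binary}}{\text{minimize}} & \sum\limits_{j \in V} c_j^I x_j + \sum\limits_{k \in V} c_k^P z_k \vspace{2mm} \\
\text{subject to} & \sum\limits_{j \in N[i]} (z_j + w_{ij}) \ge 1, \quad \forall i \in V, \vspace{2mm} \\
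& \sum\limits_{i \in N[j]} w_{ij} \le x_j, \quad \forall j \in V, \vspace{2mm} \\
& \sum\limits_{k \in V} z_k \ge 1,
\end{array}
\end{equation}
where $w_{ij}$ is defined for $i \in N[j]$. Fix $(x,z)$. If $h$ satisfies (b), then the first two constraints are met by setting $w_{ij} = 1$ exactly when $j \in I$ and $h(j) = i$. Conversely, if $w$ meets them, then (b) is satisfied by letting $h(j)$, for $j \in I$, be the unique $i$ with $w_{ij} = 1$, or $j$ itself if there is none. The last constraint says that $P \neq \emptyset$, which (a) also requires. By Propositions~\ref{thm:rank} and \ref{thm:main}, a placement $(x,z)$ therefore extends to a feasible point of (\ref{opt:domination}) if and only if it satisfies (\ref{eqn:rank}).

\section{Illustrative example} \label{sec:example}
Let $G$ be the path with buses $1,2,3,4,5$ in this order. Protect a PMU at bus 1, so that $P = \{1,2\}$, and let $I = \{2,4,5\}$. Condition (b) holds with $h(2) = 3$, $h(4) = 5$ and $h(5) = 4$. The naive choice $g(i) = \{i,h(i)\}$ fails, because it spends two injections on line $\{4,5\}$ and leaves buses 4 and 5 cut off. The proof above gives $R = \{1,2,3\}$ and $S = \{4,5\} \subseteq I$. The resulting lines $g(2) = \{2,3\}$, $g(4) = \{3,4\}$ and $g(5) = \{4,5\}$ form a grounding set.

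The example also shows where $L = \emptyset$ is used. Replace the injection at bus 4 by the flow on line $\{4,5\}$, and allow this flow to cover bus 4 while the injection at bus 5 covers bus 5. Every bus is still covered, but the conclusion $S \subseteq I$ of (\ref{eqn:count}) fails. No injection can be assigned to line $\{3,4\}$, so (\ref{eqn:rank}) fails too. This is the obstruction exhibited in \cite[Fig.~1]{Sou18}.

\section{Conclusion}
The equivalence of the connectivity and domination conditions follows from two explicit assignments. A line assignment yields a bus assignment by taking the far end of each line. A bus assignment yields a line assignment by following it on the buses that it reaches from the PMUs, and by using shortest paths on the others. The count (\ref{eqn:count}) guarantees that these other buses have the injections required. Together with the direct proof of the rank criterion, this justifies the domination integer program without appeal to any earlier observability result.

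\end{document}
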